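\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{mainrestated}{Theorem~\ref{thm:main} (restated)}
\newtheorem*{coshrestated}{Lemma~\ref{lem:cosh} (restated)}
\newcommand{\CAL}{\mathsf{Cal}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\sgn}{\operatorname{sgn}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{High-Dimensional Online Calibration from a Product Identity}
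\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the calibration theorem of Fishelson and Mohri.
Their harmonic algorithm is $\varepsilon$-calibrated after
$\exp(O(\gamma/\varepsilon))$ rounds, where $\gamma$ depends on the forecast
set and the error norm. This means $d^{O(1/\varepsilon)}$ rounds for $d$
events or $d$ classes, and $\exp(O(1/\varepsilon))$ rounds on the Euclidean
ball. We prove all of these statements for the unmodified algorithm.

The dimension bounds come from one observation: a product of distinct rows of
the shifted discrete Hilbert matrix sums to zero over the integers. Together
with $1+u\ge e^{u-u^2}$, it gives a scalar inequality that covers all three
settings. The proof needs no Fourier analysis, $\ell_q$ operator norms, or
level-set estimates. Separately, we shorten the proof that the Hilbert matrix
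is universally optimal for the underlying discrepancy problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an airport posts, each morning, the probability that a certain
flight will be late. Travelers can take these numbers at face value if the
flight is late on about one fifth of the mornings marked $20\%$, and similarly
for each other posted value. Such forecasts are called \emph{calibrated}.
Foster and Vohra~\cite{FV} showed that a randomized forecaster can become
calibrated with no assumption on how the outcomes arise.

The task is harder when the forecast is a vector. In \emph{multi-event
forecasting}, the airport posts a point of $[0,1]^d$ for $d$ flights, and
errors are measured in $\ell_\infty$. In \emph{multi-class forecasting}, it
posts a point of the simplex $\Delta_d$, say a distribution over departure
gates, and errors are measured in $\ell_1$. Methods based on a grid of
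forecasts need a number of rounds exponential in $d$. At fixed accuracy,
Peng~\cite{Peng} brought this down to a polynomial for the simplex, and
Fishelson, Golowich, Mohri, and Schneider~\cite{FGMS} extended that method to
other norms. Fishelson and Mohri~\cite{FM} then found one algorithm that
improves these rates and is also polynomial on the cube. Their algorithm takes
two lines to state. We give it an analysis of comparable simplicity.

\paragraph{Our results.}
We reprove the main theorem of~\cite{FM}, both in its general form and in its
three principal cases \cite[Theorems~1.1 and~1.2]{FM}. The proof occupies
Sections~\ref{sec:matrix} and~\ref{sec:products} and relies on no cited result.
We begin with the principal cases. Write $B_q^d$ for the unit ball of $\ell_q$
in $\R^d$.

\begin{theorem}[Principal consequences]\label{thm:headlines}
The harmonic algorithm~\eqref{eq:algorithm}, run on the forecast set $\cY$, is
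$\varepsilon$-calibrated in the norm with unit ball $\cL$ at every horizon
\[
 T\ge
 \begin{cases}
  (5d)^{8/\varepsilon}&\text{if }\cY=[0,1]^d,\ \cL=B_\infty^d,\\[2pt]
  (5d)^{16/\varepsilon}&\text{if }\cY=\Delta_d,\ \cL=B_1^d,\\[2pt]
  \exp(26/\varepsilon)&\text{if }\cY=\cL=B_2^d.
 \end{cases}
\]
\end{theorem}

Table~\ref{tab:proofs} lists what the earlier analyses use to control the
dimension. Here a single lemma does this work.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}lYYl@{}}
\toprule
Setting & Fishelson--Mohri~\cite{FM} & Tang~\cite{Tang}, modified algorithm
 & This work\\
\midrule
Euclidean & Hilbert's inequality, through Fourier isometries
 & Hilbert's inequality & Lemma~\ref{lem:cosh}\\
Multi-event & The $\ell_2$ bound; a Cotlar-type identity; a remainder estimate;
 a recursion from $\ell_q$ to $\ell_{2q}$; the choice $q\approx\log d$
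 & Reduction to binary outcomes; a discrete Boole--Stein--Weiss tail bound;
 a union bound & Lemma~\ref{lem:cosh}\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the dimension bounds. Both here and in~\cite{FM}, the
multi-class case follows from the multi-event case by transposition.}
\label{tab:proofs}
\end{table}

\paragraph{Setting.}
Fix a nonempty compact convex set $\cY\subseteq\R^d$ and a norm
$\|\cdot\|_{\cL}$ with unit ball $\cL$. In each round $t=0,1,\ldots$, the
forecaster publishes a finitely supported distribution $\mu_t$ on $\cY$, and an
adversary replies with $y_t\in\cY$. The calibration error after $T$ rounds is
\begin{equation}\label{eq:cal}
 \CAL_{\cL,T}=\sum_{p\in\cY}\Bigl\|\sum_{t=0}^{T-1}\mu_t(p)(y_t-p)\Bigr\|_{\cL}.
\end{equation}
The forecaster is \emph{$\varepsilon$-calibrated} at horizon $T$ if
$\CAL_{\cL,T}\le\varepsilon T$ for all outcome sequences. Time indices run over
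$0,\ldots,T-1$ unless another range is shown, and logarithms are natural.

\paragraph{The harmonic algorithm.}
Put $h_t=\sum_{j=0}^{t-1}1/(2j+1)$, so that $h_0=0$. The algorithm of~\cite{FM}
takes $\mu_0$ to be a point mass anywhere in $\cY$. It stores a point $p_s$ after
each round $s$ and plays a mixture of the stored points in each round $t\ge1$:
\begin{equation}\label{eq:algorithm}
 p_s=\frac1{h_{s+1}}\sum_{t\le s}\frac{y_t}{2(s-t)+1},
 \qquad
 \mu_t=\frac1{h_t}\sum_{s<t}\frac{\delta_{p_s}}{2(t-s)-1}.
\end{equation}
Neither rule refers to $T$, $\varepsilon$, or $\cL$.

\paragraph{A general geometric guarantee.}
Both sets of weights come from the kernel
\[
 K_{ts}=\frac1{2(t-s)-1}\qquad(t,s\in\Z).
\]
Its restriction to $0\le t,s<T$ is the shifted discrete Hilbert matrix $K_T$.
For a $T\times T$ matrix $H$ and compact sets $\cA,\cB\subseteq\R^d$, let
\[
 \Gamma_{\cA,\cB}(H)=\max_{a_t\in\cA,\ b_s\in\cB}\
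   \sum_{t,s}H_{ts}\langle a_t,b_s\rangle .
\]
Let $c_{\cY}\in\cY$ be the center of mass of $\cY$, let
$\widetilde\cY=\cY-c_{\cY}$, and let $\cL^\circ$ be the dual unit ball. The
geometric coefficient of~\cite{FM} is
\begin{equation}\label{eq:gamma}
 \gamma(\cY,\cL)
 =\sup_{T\ge1}\frac{\Gamma_{\widetilde\cY,\cL^\circ}(K_T)}T
 =\sup_{T\ge1}\ \max_{a_t\in\widetilde\cY}\
   \frac1T\sum_s\Bigl\|\sum_tK_{ts}a_t\Bigr\|_{\cL}.
\end{equation}

\begin{theorem}[General geometric guarantee]\label{thm:main}
For every $\cY$, $\cL$, $T\ge1$, and outcome sequence, the harmonic algorithm
satisfies
\[
 \frac{\CAL_{\cL,T}}T\le\frac{8\,\gamma(\cY,\cL)}{\log(2T+1)}.
\]
It is therefore $\varepsilon$-calibrated at every horizon
$T\ge\exp(8\gamma(\cY,\cL)/\varepsilon)$.
\end{theorem}

\paragraph{Why a product?}
The main difficulty is to bound $\gamma$. The absolute values in a column of
$K_T$ add up to order $\log T$, so a useful bound must exploit cancellation. We
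regard each row $s\mapsto K_{ts}$ as a function on all of $\Z$. By partial
fractions, any product of two or more distinct rows then sums to zero, just as
a product of independent centered random variables has mean zero. This is
enough to run a Chernoff-type argument with $\prod_t(1+K_{ts}x_t)$ in place of
the exponential. The result is the following lemma.

\begin{lemma}[Exponential moment bound]\label{lem:cosh}
Let $x\in[-\frac12,\frac12]^T$ and $z_s=\sum_tK_{ts}x_t$ for $s\in\Z$. Then
\[
 \sum_{s\in\Z}(\cosh z_s-1)\le5\sum_tx_t^2 .
\]
\end{lemma}

The quadratic behavior of $\cosh z-1$ near zero gives the Euclidean rate. Its
exponential growth gives the other two.

\paragraph{Related work.}
The algorithm, the coefficient $\gamma$, and Theorems~\ref{thm:headlines},
\ref{thm:main} and~\ref{thm:optimal} are, up to constants, due to Fishelson and
Mohri~\cite{FM}. Section~\ref{sec:matrix} keeps their central idea, which is to
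complete the future residual of a stored point with its vanishing past
residual. What it removes is the passage through a normalized matrix and the
lemma comparing that matrix with $K_T$. The transposition argument for the
simplex is also theirs. Our main change is to replace their moment bounds
\cite[Lemma~3.2]{FM} by Lemma~\ref{lem:cosh}. Those moment bounds also treat
further examples, such as general $\ell_p$ balls, which we do not revisit.

Tang~\cite{Tang} has since determined the optimal horizons in high dimension:
$d^{(1+o(1))/\varepsilon}$ for the cube and $\Theta(e^{\pi/\varepsilon})$ for the
Euclidean ball. The upper bounds there concern a variant of the algorithm with
a projection step, and they use a different analytic tool for each set. Our
account of them follows \cite[Section~1.2]{Tang}. In particular, the use of an
exponential bound for the cube in place of a $q$th moment already appears in
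that paper. Tang also reports that Zou obtained the optimal horizon
$d^{(2+o(1))/\varepsilon}$ for the simplex; we know this result only from that
report. Appendix~\ref{app:constants} shows that our argument reaches the optimal
exponents for both the cube and the simplex with the original algorithm.

The analytic content of Lemma~\ref{lem:cosh} is classical. It combines Hilbert's
inequality with a discrete form of Zygmund's exponential integrability
theorem~\cite{Zygmund}, and our contribution is the short joint proof. Partial
fractions for the Hilbert kernel go back at least to
Titchmarsh~\cite{Titchmarsh}; see also~\cite{Grafakos,BK}. Rational functions
also underlie the distributional results of Boole, Loomis, and Stein and
Weiss~\cite{Boole,Loomis,SW}. Families whose distinct products have mean zero
are the \emph{multiplicative systems} of Alexits, for which Azuma~\cite{Azuma}
proved exponential bounds. The comparison of a product with an exponential
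through $1+u\ge e^{u-u^2}$ is familiar from the Prod algorithm~\cite{CMS}.

\paragraph{Organization.}
Section~\ref{sec:matrix} proves Theorem~\ref{thm:main}.
Section~\ref{sec:products} proves Lemma~\ref{lem:cosh} and deduces
Theorem~\ref{thm:headlines}. The remaining parts are not needed for these
theorems. Section~\ref{sec:optimal} treats the optimality of $K_T$, and
Appendix~\ref{app:constants} sharpens the constants.

\section{A Direct Matrix Bound}\label{sec:matrix}

We multiply the calibration error by $h_T$ and read off the matrix $K_T$.

\begin{mainrestated}
The harmonic algorithm satisfies
$\CAL_{\cL,T}/T\le8\gamma(\cY,\cL)/\log(2T+1)$ for all $T\ge1$.
\end{mainrestated}

\begin{proof}
Abbreviate $\gamma=\gamma(\cY,\cL)$ and $\|\cdot\|=\|\cdot\|_{\cL}$, and let $D$
be the diameter of $\cY$. The case $T=1$ of~\eqref{eq:gamma} shows that
$\|a\|\le\gamma$ on $\widetilde\cY$, so $D\le2\gamma$.

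\textbf{Use one normalization for all rounds.}
For $0\le t<T$, the definition of $\mu_t$ gives
\[
 h_T\mu_t=\sum_{s<t}K_{ts}\delta_{p_s}+(h_T-h_t)\mu_t .
\]
The last terms have total mass
$\sum_t(h_T-h_t)=\sum_{j=0}^{T-1}\frac{j+1}{2j+1}\le T$. Substituting
into~\eqref{eq:cal} and using the triangle inequality,
\[
 h_T\,\CAL_{\cL,T}\le DT+\sum_s\Bigl\|\sum_{t>s}K_{ts}(y_t-p_s)\Bigr\| .
\]

\textbf{Complete each column.}
The definition of $p_s$ says that $\sum_{t\le s}K_{ts}(y_t-p_s)=0$, so the inner
sum may be extended to all $t$. Hence, for any $c\in\R^d$,
\begin{equation}\label{eq:reduction}
 h_T\,\CAL_{\cL,T}\le DT+\sum_s\Bigl\|\sum_tK_{ts}(y_t-c)\Bigr\|
   +\sum_s\Bigl|\sum_tK_{ts}\Bigr|\,\max_{y\in\cY}\|y-c\| .
\end{equation}
Take $c=c_{\cY}$. By~\eqref{eq:gamma}, each of the two sums over $s$ is at most
$\gamma T$. For the first, use $a_t=y_t-c$. For the second, let every $a_t$ be
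the same longest vector of $\widetilde\cY$. Thus
$h_T\CAL_{\cL,T}\le4\gamma T$. Finally,
$h_T\ge\int_0^T\frac{dx}{2x+1}=\frac12\log(2T+1)$.
\end{proof}

\section{Harmonic Products and Geometric Calibration Rates}\label{sec:products}

It remains to bound $\gamma$. We prove the scalar inequality and then apply it
in each coordinate.

\subsection{Exponential Moments of the Hilbert Matrix}

\begin{coshrestated}
If $x\in[-\frac12,\frac12]^T$ and $z_s=\sum_tK_{ts}x_t$, then
$\sum_{s\in\Z}(\cosh z_s-1)\le5\sum_tx_t^2$.
\end{coshrestated}

\begin{proof}
For $s\in\Z$, put $P_\pm(s)=\prod_t(1\pm K_{ts}x_t)$.

\textbf{Sum the product.}
As a rational function of $s$, each $P_\pm$ tends to $1$ at infinity and has at
most simple poles, located at the distinct points $t-\frac12$. Its partial
fraction expansion is therefore $P_\pm(s)=1+\sum_tc_t^\pm K_{ts}$, with
coefficients $c_t^\pm$ that do not depend on $s$. In the sum
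$\sum_{s=-N}^NK_{ts}$, the terms $s$ and $2t-1-s$ cancel. For large $N$ this
leaves $|2t-1|$ terms, each tending to zero. We obtain the product identity
\begin{equation}\label{eq:product}
 \boxed{\qquad\lim_{N\to\infty}\sum_{s=-N}^{N}\bigl(P_\pm(s)-1\bigr)=0.\qquad}
\end{equation}

\textbf{Compare it with an exponential.}
Let $v_s=\sum_tK_{ts}^2x_t^2$. The sum of $k^{-2}$ over all odd $k\in\Z$ is
$\pi^2/4<5/2$, so
\[
 v_s\le\frac58<\log2,\qquad\sum_{s\in\Z}v_s\le\frac52\sum_tx_t^2 .
\]
For $|u|\le\frac12$ we have $1+u\ge e^{u-u^2}$, because the derivative
$u(1+2u)/(1+u)$ of $\log(1+u)-u+u^2$ changes sign from negative to positive at
zero. Therefore $P_\pm(s)\ge e^{\pm z_s-v_s}$, and
\begin{equation}\label{eq:pointwise}
 \frac{P_+(s)+P_-(s)}2-1
 \ \ge\ e^{-v_s}(\cosh z_s-1)-(1-e^{-v_s})
 \ \ge\ \frac{\cosh z_s-1}2-v_s .
\end{equation}
Sum over $|s|\le N$ and let $N\to\infty$. The left side tends to zero
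by~\eqref{eq:product}, so
\[
 \sum_{s\in\Z}(\cosh z_s-1)\le2\sum_{s\in\Z}v_s\le5\sum_tx_t^2 .\qedhere
\]
\end{proof}

\subsection{Geometric Bounds}\label{sec:geometry}

\begin{lemma}[The ball, the cube, and the cross-polytope]\label{lem:three}
For every $d\ge1$,
\[
 \gamma(B_2^d,B_2^d)\le\sqrt{10},\qquad
 \gamma(B_1^d,B_1^d)=\gamma(B_\infty^d,B_\infty^d)\le2\log(5d).
\]
\end{lemma}

\begin{proof}
Let $a_0,\ldots,a_{T-1}\in[-\frac12,\frac12]^d$ and
$z_s=\sum_tK_{ts}a_t\in\R^d$. Apply Lemma~\ref{lem:cosh} to each coordinate and
discard the nonnegative terms with $s$ outside $\{0,\ldots,T-1\}$:
\begin{equation}\label{eq:vector}
 \frac1T\sum_s\sum_{i=1}^d(\cosh z_{s,i}-1)\le5\max_t\|a_t\|_2^2 .
\end{equation}

\textbf{Euclidean ball.}
If $a_t\in\frac12B_2^d$, then~\eqref{eq:vector} and $\cosh z-1\ge z^2/2$ give
$\frac1T\sum_s\|z_s\|_2^2\le\frac52$. Hence
$\frac1T\sum_s\|z_s\|_2\le\sqrt{5/2}$. Doubling the inputs gives the first bound.

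\textbf{Cube.}
For $a_t\in\frac12B_\infty^d$, let $m=\frac1T\sum_s\|z_s\|_\infty$. By convexity
of $\cosh$ and~\eqref{eq:vector},
\[
 \frac{e^m}2\le\cosh m\le\frac1T\sum_s\cosh\|z_s\|_\infty\le1+\frac{5d}4 .
\]
Thus $m\le\log(5d)$. Again we double the inputs.

\textbf{Cross-polytope.}
Since $K_{ts}=K_{T-1-s,\,T-1-t}$, reversing time exchanges the roles of the two
test sequences in $\Gamma$. So
$\Gamma_{B_1^d,B_\infty^d}(K_T)=\Gamma_{B_\infty^d,B_1^d}(K_T)$ for every $T$.
\end{proof}

By equivalence of norms, the Euclidean bound also shows that $\gamma(\cY,\cL)$
is always finite.

\begin{proof}[Proof of Theorem~\ref{thm:headlines}]
Insert Lemma~\ref{lem:three} into Theorem~\ref{thm:main}. For $\cY=[0,1]^d$ we
have $\widetilde\cY=\frac12B_\infty^d$, so $\gamma\le\log(5d)$. A run of the
algorithm on $\Delta_d$ is also a run on $B_1^d$, where $\gamma\le2\log(5d)$. For
the Euclidean ball, $8\sqrt{10}<26$.
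\end{proof}

\section{Universal Optimality from Independently Signed Pulses}\label{sec:optimal}

Fishelson and Mohri justify their weights by showing that $K_T$ minimizes
$\Gamma$, up to a constant factor, among matrices with the same signs and the
same mass $\|H\|_1=\sum_{t,s}|H_{ts}|$ \cite[Theorem~4.2]{FM}. This result also
has a shorter proof.

\begin{theorem}[Universal optimality]\label{thm:optimal}
Let $\cA,\cB\subseteq\R^d$ be nonempty compact convex sets with $0\in\cA$ and
$\cB=-\cB$, and let $T\ge2$. Suppose that $H_{ts}\ge0$ for $t>s$, that
$H_{ts}\le0$ for $t\le s$, and that $\|H\|_1=\|K_T\|_1$. Then
\[
 \Gamma_{\cA,\cB}(K_T)\le240\,\Gamma_{\cA,\cB}(H).
\]
\end{theorem}

\paragraph{Proof idea.}
Following~\cite{FM}, we place optimal tests for $K_T$ on a repeating train of
pulses and sample it with a log-uniform spacing. The change is that each
repetition receives its own random sign. Different repetitions are then
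uncorrelated, so the correlation function has compact support. This removes
their cotangent periodization and their tail estimate. We charge the one
remaining error to $\Gamma_{\cA,\cB}(K_T)$, so of their dyadic lower bound we
need only the diagonal case, which is the first step below.

\begin{proof}
Let $G=\Gamma_{\cA,\cB}(K_T)$, attained by $a_0,\ldots,a_{T-1}$ and
$b_0,\ldots,b_{T-1}$. Let $r=\langle a,b\rangle$ be the largest inner product of
a vector $a\in\cA$ with a vector $b\in\cB$. Since $\cB=-\cB$, all such inner
products lie in $[-r,r]$. Let $(\eta_n)_{n\in\Z}$ be independent uniform signs.
The tests $\frac{1+\eta_t}2a$ and $-\eta_sb$ have expected inner product $-r/2$
if $t=s$ and $0$ otherwise. As $K_{tt}=-1$, this gives
\begin{equation}\label{eq:baseline}
 rT\le2G .
\end{equation}

\textbf{Sign the pulses.}
For $n\in\Z$ and $0\le i<T$, set
\[
 f(x)=\tfrac{1+\eta_n}2\,a_i\ \text{ if }|x-2Tn-2i|<\tfrac14,
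 \qquad
 g(x)=\eta_nb_i\ \text{ if }|x-2Tn-2i-1|<\tfrac14,
\]
and let both functions vanish elsewhere. They take values in $\cA$ and $\cB$,
respectively. Pulse $i$ of $f$ and pulse $j$ of $g$ have expected inner product
$\frac12\langle a_i,b_j\rangle$ if they share the same $n$, and $0$ otherwise.
Draw $\xi$ uniformly from $[0,2T)$, independently of the signs. Summing the
overlap lengths over $n$ shows that
$\E\langle f(\xi+\alpha),g(\xi+\beta)\rangle=\chi(\alpha-\beta)$ for all real
$\alpha,\beta$, where
\[
 \chi(v)=\frac1{4T}\sum_{i,j}\langle a_i,b_j\rangle
   \bigl(\tfrac12-|v-k_{ij}|\bigr)_+,\qquad k_{ij}=2(i-j)-1 .
\]
In particular, $\chi$ vanishes unless $\frac12\le|v|\le2T$. Put
$I=\int_\R\chi(v)\,dv/v$.

\textbf{Sample at a random spacing.}
Let $\Lambda=\log(8T^2)$, and independently draw $u$ with density
$1/(2\Lambda|u|)$ on $\frac1{4T}\le|u|\le2T$. Define
\[
 a'_t=f(\xi+2tu)\in\cA,\qquad b'_s=\sgn(u)\,g(\xi+(2s+1)u)\in\cB .
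\]
Since $1\le|k_{ts}|\le2T$, the range of $u$ contains the support of
$u\mapsto\chi(k_{ts}u)$. Therefore
\[
 \E\langle a'_t,b'_s\rangle=\frac1{2\Lambda}\int_\R\chi(k_{ts}u)\,\frac{du}u
 =\sgn(k_{ts})\,\frac I{2\Lambda}.
\]
These signs agree with those of $H$, so
$\Gamma_{\cA,\cB}(H)\ge\|H\|_1I/(2\Lambda)$.

\textbf{Estimate the integral.}
For an odd integer $k$, pairing $q$ with $-q$ gives
\[
 \left|\int_{-1/2}^{1/2}\frac{\frac12-|q|}{k+q}\,dq-\frac1{4k}\right|
 =\int_{-1/2}^{1/2}\frac{(\frac12-|q|)\,q^2}{|k|(k^2-q^2)}\,dq
 \le\frac4{3k^2}\cdot\frac1{96}=\frac1{72k^2}.
\]
Using $\sum_{i,j}k_{ij}^{-2}\le5T/2$ and~\eqref{eq:baseline}, we obtain
$4TI\ge G/4-5rT/144\ge G/6$. Finally, $\Lambda\le5\log T$ and
\[
 \|H\|_1=\|K_T\|_1=\sum_{j=0}^{T-1}\frac{2T-2j-1}{2j+1}=T(2h_T-1)
 \ge T\sum_{j=1}^T\frac1j\ge T\log T .
\]
Hence $\Gamma_{\cA,\cB}(H)\ge TI/10\ge G/240$.
\end{proof}

\begin{thebibliography}{FGMS25}

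\bibitem[Azu67]{Azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[BK22]{BK}
R.~Ba\~nuelos and M.~Kwa\'snicki.
The $\ell^p$ norm of the Riesz--Titchmarsh transform for even integer $p$.
arXiv:2210.00027, 2022.

\bibitem[Boo57]{Boole}
G.~Boole.
On the comparison of transcendents, with certain applications to the theory of
definite integrals.
\emph{Philos. Trans. Roy. Soc. London}, 147:745--803, 1857.

\bibitem[CMS07]{CMS}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[FGMS25]{FGMS}
M.~Fishelson, N.~Golowich, M.~Mohri, and J.~Schneider.
High-dimensional calibration from swap regret.
In \emph{NeurIPS}, 2025. arXiv:2505.21460.

\bibitem[FM26]{FM}
M.~Fishelson and M.~Mohri.
High-dimensional online calibration from harmonic weights.
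arXiv:2610.07740, 2026.

\bibitem[FV98]{FV}
D.~P. Foster and R.~V. Vohra.
Asymptotic calibration.
\emph{Biometrika}, 85:379--390, 1998.

\bibitem[Gra94]{Grafakos}
L.~Grafakos.
An elementary proof of the square summability of the discrete Hilbert transform.
\emph{Amer. Math. Monthly}, 101:456--458, 1994.

\bibitem[Loo46]{Loomis}
L.~H. Loomis.
A note on the Hilbert transform.
\emph{Bull. Amer. Math. Soc.}, 52:1082--1086, 1946.

\bibitem[Pen25]{Peng}
B.~Peng.
High dimensional online calibration in polynomial time.
In \emph{FOCS}, 2025.

\bibitem[SW59]{SW}
E.~M. Stein and G.~Weiss.
An extension of a theorem of Marcinkiewicz and some of its applications.
\emph{J. Math. Mech.}, 8:263--284, 1959.

\bibitem[Tan27]{Tang}
J.~Tang.
Sharp bounds for high-dimensional online calibration.
arXiv:2612.46695, January 2027.

\bibitem[Tit26]{Titchmarsh}
E.~C. Titchmarsh.
Reciprocal formulae involving series and integrals.
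\emph{Math. Z.}, 25:321--347, 1926.

\bibitem[Zyg29]{Zygmund}
A.~Zygmund.
Sur les fonctions conjugu\'ees.
\emph{Fund. Math.}, 13:284--303, 1929.

\end{thebibliography}

\appendix
\section{Leading Constants for the Cube and the Simplex}\label{app:constants}

The bound $|x_t|\le\frac12$ in Lemma~\ref{lem:cosh} was chosen for convenience.
Raising it towards $1$ gives the exponents that are optimal in high dimension
according to~\cite{Tang}.

\begin{proposition}
For $d\ge2$ and $T\ge2$, the harmonic algorithm satisfies
\[
 \frac{\CAL_{\cL,T}}T\le2R\,\frac{\log d+O(\sqrt{\log d})}{\log T},
\]
with $R=\frac12$ for multi-event forecasting and $R=1$ for multi-class
forecasting. Thus $d^{(1+o(1))/\varepsilon}$ and $d^{(2+o(1))/\varepsilon}$
rounds suffice, respectively, as $d\to\infty$.
\end{proposition}

\begin{proof}
Let $\kappa=1+\sqrt{\log d}$ and $\lambda=1-1/\kappa$. For $|u|\le\lambda$,
\[
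 \log(1+u)\ge\frac u{1+u}=u-\frac{u^2}{1+u}\ge u-\kappa u^2 .
\]
Repeat the proof of Lemma~\ref{lem:cosh} with $x\in[-\lambda,\lambda]^T$.
Identity~\eqref{eq:product} is unchanged, $v_s\le\frac52$, and the first
inequality of~\eqref{eq:pointwise} holds with $\kappa v_s$ in place of $v_s$.
Summing it gives
\[
 \sum_{s\in\Z}(\cosh z_s-1)\le e^{5\kappa/2}\,\kappa\sum_{s\in\Z}v_s
 \le e^{5\kappa/2}\,\frac{5\kappa}2\,T\le e^{5\kappa}T .
\]
The cube and cross-polytope steps of Lemma~\ref{lem:three} now yield
\[
 \gamma(B_1^d,B_1^d)=\gamma(B_\infty^d,B_\infty^d)
 \le\frac{\log(2+2de^{5\kappa})}\lambda=\log d+O(\sqrt{\log d}).
\]
In both settings $\cY\subseteq c+R\cL$, where $c=(\frac12,\ldots,\frac12)$ for
the cube and $c=0$ for the simplex. Also $D\le2R$, and the Euclidean case of
Lemma~\ref{lem:three} in dimension one gives
$\sum_s|\sum_tK_{ts}|\le\sqrt{10}\,T$. So~\eqref{eq:reduction} implies
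\[
 h_T\,\CAL_{\cL,T}\le RT\bigl(2+\gamma(\cL,\cL)+\sqrt{10}\bigr).
\]
Dividing by $Th_T\ge\frac12T\log T$ completes the proof.
\end{proof}

\end{document}
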